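# Two-Dimensional Tomography from Unknown Random Directions at a Fixed Noise Level: The Minimax Exponent for Images Rich in Edges or Texture

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that sort tomographic projections by their unknown directions require small noise. We study reconstruction from $n$ projections in Gaussian white noise of any fixed, known level. The directions are drawn from an unknown density that is bounded above and below. We consider images of smoothness $s>0$ that satisfy a nondegeneracy condition on their low-order moments and a high-frequency condition that we call richness. For every $\delta>0$, we give a polynomial-time algorithm whose mean squared error, up to rotation and reflection, is $O(n^{-s/(2s+3)+\delta})$. The conditions hold for ellipse phantoms in general position, with $s=1/2$, and for almost every Matérn texture seen through a smooth radial window. For $s\ge 1/2$ we prove that the exponent cannot be improved over the resulting classes of images. This remains true for uniform directions and in an arbitrarily small neighborhood of any of these examples. The exponent is half of the classical exponent for known directions.

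## 1. Introduction

Let $f\in L^2(\mathbb R^2)$ be a real function that vanishes outside the unit disk, and let $u_\theta=(\cos\theta,\sin\theta)$. The projection of $f$ at angle $\theta$ is $R_\theta f(t)=\int f(tu_\theta+ru_\theta^\perp)\,dr$. We observe

$$Y_i=R_{\theta_i}f+\sigma W_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $W_i$ are independent Gaussian white noises on $[-1,1]$, and $\sigma>0$ is known. The angles $\theta_i$ are unobserved independent draws from an unknown density $\rho$. Since $f$ can be found only up to rotation and reflection, we use the loss

$$d(f,f')=\min_{O\in O(2)}\|f-f'\circ O\|_{L^2}.$$

Basu and Bresler [5, 6] used the Helgason–Ludwig conditions to prove uniqueness and local stability results for this problem. Zehni and Zhao [20] treated identifiability with noise and an unknown angle distribution. The algorithms of [5], of Coifman et al. [8], and of Singer and Wu [17] order the projections around the circle. By denoising both the projections and their similarity graph, Singer and Wu lowered the signal-to-noise ratio at which ordering succeeds.

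Two obstacles remain in [17]. The ordering fails once the noise is large enough, and converting an ordering into angles requires knowledge of $\rho$. The first obstacle is intrinsic to angle assignment: for fixed $\sigma$, no individual $\theta_i$ can be estimated consistently, even if $f$ is known. We ask how well the image can nevertheless be reconstructed as $n$ grows.

Moment methods avoid angle assignment. Their guarantees for projection models concern finite-dimensional families, such as radial mixtures [16], projected multi-reference alignment [3], and band-limited volumes in cryo-electron microscopy [2]. The same is true of the piecewise linear curves in [15]. Rates for high-dimensional or functional signals are known in alignment models without a projection [1, 9]. For a general manifold observed in Gaussian noise, the minimax rate is only logarithmic [11].

In this paper we obtain a polynomial rate for (1.1) and show that its exponent is sharp. We assume that $\rho$ is bounded above and below, that $f$ has smoothness $s$, that its low-order moments are nondegenerate, and that it is rich in the sense of section 2. The mean squared error is then at most

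$$n^{-\frac{s}{2s+3}+\delta},\qquad\text{compared with the classical rate }\ n^{-\frac{2s}{2s+3}}\ \text{ for known directions [14].}$$

For $s\ge1/2$ we prove a minimax lower bound with exponent $s/(2s+3)$. Thus, in the minimax sense over these classes, resolving frequency $K$ takes about $K^{4s+6}$ projections, the square of the classical number. The upper bound applies to ellipse phantoms of Shepp–Logan type in general position, with rate $n^{-1/8+\delta}$ at every fixed noise level. We know of no earlier polynomial rate for (1.1) over an infinite-dimensional smoothness class.

The algorithm estimates functions of the hidden angle. It first finds a polynomial in a few moments of a projection that approximates $e^{i\theta}$. It then estimates the operator of multiplication by $e^{i\theta}$ and obtains $e^{ij\theta}$ by taking powers. The main difficulty is to make the error of the $j$th power grow like $\sqrt j$ instead of $j$.

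The lower bound is suggested by the angular warps of [17, section 3]. A warp of the whole Fourier transform preserves the set of projections but generally destroys compact support. We warp only one band of angular frequencies, which can be done within the unit disk.

Several tools are borrowed. Recovering a shift operator from moment matrices goes back to realization theory [13], and the noise correction is from [18]. Our multiscale estimate of operator products resembles the sewing argument of [10]. The comparison of Gaussian mixtures through their moments follows [4].

Section 2 states the assumptions and the theorems. Sections 3–5 construct the first harmonic, a family of filters, and the higher harmonics. Section 6 assembles the algorithm, section 7 proves the lower bound, and section 8 discusses the scope of the results. The examples are verified in Appendix A.

## 2. Underlying geometry

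We give the circle total measure one and write $e_j(\theta)=e^{ij\theta}$. Let $V_L$ be the space of trigonometric polynomials of degree at most $L$, and let $P_L$ be the orthogonal projector onto it. Let $S$ be multiplication by $e_1$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Constants in $\lesssim$ and $O(\cdot)$ may depend on all fixed parameters, including $\sigma$.

Let $\pi_k$ be the orthonormal Legendre polynomials, and put

$$g(\theta)=R_\theta f=\sum_j g_je_j(\theta),\qquad a_k(\theta)=\langle R_\theta f,\pi_k\rangle=\int f(x)\pi_k(x\cdot u_\theta)\,dx .$$

The last formula shows that $a_k\in V_k$, which is the Helgason–Ludwig condition. Equivalently, $g_j$ is orthogonal to polynomials of degree less than $|j|$. Also $\sum_k a_k(\theta)^2\le2\|f\|^2$. The data are the numbers $a_k(\theta_i)$, $k\ge0$, plus independent $N(0,\sigma^2)$ errors. It is convenient to append the known coordinate $a_{-1}=1$.

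**Lemma 2.1.** *If $w\in L^2[-1,1]$ is orthogonal to polynomials of degree less than $L$, then $|\hat w(\omega)|\le\sqrt2(e/4)^L\|w\|$ for $|\omega|\le L/4$. Consequently, for large $L$,*

$$\sum_{|j|\ge L}\|g_j\|^2\lesssim L^{-1}\int_{|\xi|\ge L/4}|\hat f(\xi)|^2d\xi. \tag{2.1}$$

*Proof.* The Taylor remainder of $e^{-i\omega t}$ is at most $|\omega|^L/L!\le(e/4)^L$. Hence $\|g_j\|^2\lesssim\int_{|\omega|\ge L/4}|\hat g_j|^2$ for $|j|\ge L$. Sum over $j$ and use the slice theorem $\widehat{R_\theta f}(\omega)=\hat f(\omega u_\theta)$. ∎

### 2.1. Assumptions

Fix $s,\gamma>0$, $\Lambda\ge1$, and positive integers $p,D,A$. The class $\mathcal F=\mathcal F(s,p,\Lambda,D,\gamma,A)$ consists of the images supported in the unit disk that satisfy the following three conditions.

**(S) Smoothness.** For all $\Omega\ge0$, we have $\int_{|\xi|\ge\Omega}|\hat f|^2\le\Lambda(1+\Omega)^{-2s}$.

**(G) Nondegenerate low-order moments.** There is a complex polynomial $Q$ of degree at most $p$, with coefficients bounded by $\Lambda$, such that $Q(a_1(\theta),\dots,a_p(\theta))=e^{i\theta}$. Moreover, $|\langle a_k,e_k\rangle|\ge1/\Lambda$ for some $1\le k\le p$.

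**(R) Richness.** For all integers $L\ge1$ and all $h\in L^2(S^1)$,

$$\|P_Lh\|\le AL^{s+1}N_{DL}(h)+\gamma\|h\|,\qquad N_M(h)^2=\sum_{|m|\le A}\ \sum_{-1\le k\le M}|\langle h,e_ma_k\rangle|^2 .$$

The class is invariant under $O(2)$. We call $f$ *rich of order $s$* if there is a $D$ such that, for every $\gamma>0$, condition (R) holds with some $A$. By convex duality, (R) says that each $h\in V_L$ has a representation

$$h=\sum_{|m|\le A,\ k\le DL}\varphi_{mk}e_ma_k+r,\qquad\|\varphi\|\le AL^{s+1}\|h\|,\quad\|r\|\le\gamma\|h\|. \tag{2.2}$$

The lower bound uses one more property, imposed only on the central image.

**(U)** For all $L\ge1$ and $h\perp V_L$, we have $\sum_k|\langle h,a_k\rangle|^2\lesssim L^{-2s-2}\|h\|^2$.

By (2.1), smoothness allows the angular frequencies of order $L$ to carry energy $L^{-2s-1}$. Informally, (R) and (U) say that this energy is present and is spread evenly over about $L$ principal components. The factors $e_m$ serve to localize to arcs of the circle.

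Condition (G) is generic. Write $\mu_{ij}=\int x_1^ix_2^jf$, and rotate so that $\mu_{01}=0$. Suppose that

$$\mu_{10}\,\mu_{11}\,\mu_{03}\ne0. \tag{2.3}$$

The first three moments of $R_\theta f$ then give, in turn, $\cos\theta$, $\cos\theta\sin\theta$, and $\sin\theta$ as polynomials in $a_1,a_2,a_3$. For the last of these, use $\sin^3\theta=\sin\theta-\cos\theta(\cos\theta\sin\theta)$. Hence (G) holds with $p=3$ and some $\Lambda$.

### 2.2. Edges and textures

We call $f$ an *edge image of order $s$* if, for $\omega\ge1$,

$$\hat f(\omega u_\theta)=\omega^{-s-1}\sum_{l}w_l(\theta)e^{-i\omega\tau_l(\theta)}+r(\omega,\theta), \tag{2.4}$$

where the sum is finite, $w_l$ and $\tau_l$ are smooth, each $\tau_l$ is real and piecewise monotone, and

$$\int_1^\infty\Big(\|r(\omega,\cdot)\|_{H^{s+1}}^2+\omega^{2s+2}\|r(\omega,\cdot)\|^2\Big)d\omega<\infty .$$

For example, the Fourier transform of $(1-|M^{-1}(x-c)|^2)_+^{s-1/2}$ is a multiple of $e^{-ic\cdot\xi}J_{s+1/2}(|M^T\xi|)/|M^T\xi|^{s+1/2}$. The Hankel expansion gives (2.4) with $\tau_\pm=c\cdot u_\theta\pm|M^Tu_\theta|$, nowhere vanishing $w_\pm$, and $\partial_\theta^mr=O(\omega^{m-s-2})$. Linear combinations of these functions are therefore edge images. For $s=1/2$ they are the ellipse phantoms. By (2.1), we may add any background in $H^{s+1/2}$ supported in the disk.

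The edges are in *general position* if for each $\theta$ there is an $l$ such that

- $w_l(\theta)\ne0$;
- $\tau_l(\theta)\ne\tau_{l'}(\theta)$ for all $l'\ne l$;
- $\tau_l(\theta)$ is not a critical value of any $\tau_{l'}$.

For distinct ellipses, a nonconstant $\tau_l$ violates these requirements at only finitely many angles. General position asks that these finite sets have no common point.

**Proposition 2.2.** *Let $s>0$.*

*(a) An edge image of order $s$ with edges in general position is rich of order $s$ and satisfies (S) and (U).*

*(b) Let $f=\chi\cdot(1-\Delta)^{-(s+1)/2}\mathcal W$, where $\mathcal W$ is planar Gaussian white noise and $\chi\neq0$ is real, smooth, radial, and compactly supported in the open unit disk. Almost surely, $f$ is rich of order $s$ and satisfies (S), (G), and (U).*

*The constants may depend on $f$.*

*Proof.* See Appendix A.

For an explicit example, take two disks with the above profile and equal masses, with centers $c_1=(1/2,0)$, $c_2=(0,1/4)$ and radii $r_1=1/20$, $r_2=1/10$. Here $\mu_{11}$ and $\mu_{03}$ are nonzero multiples of $|c_1|^2-|c_2|^2$ and $r_1^2-r_2^2$, so (2.3) holds.

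In units of $1/20$, the $\tau_l$ are $10\cos\theta\pm1$ and $5\sin\theta\pm2$, with critical values $\pm3,\pm7,\pm9,\pm11$. At most one pair of the $\tau_l$ coincides at any angle. A failure of general position would thus require each disk to attain a critical value. Then $10\cos\theta$ would be a nonzero even integer and $5\sin\theta\in\{\pm1,\pm5\}$, which is impossible.

### 2.3. Main results

**Theorem 2.3.** *For all $s,\delta>0$ and $D\ge1$ there is a $\gamma>0$ with the following property. For all $p,\Lambda,A,\sigma$ there is an estimator $\tilde f$, computable in time polynomial in $n$, such that*

$$\sup_{f\in\mathcal F}\ \sup_{1/\Lambda\le\rho\le\Lambda}\mathbb E\,d(\tilde f,f)^2\lesssim n^{-\frac{s}{2s+3}+\delta}.$$

**Theorem 2.4.** *Let $s\ge1/2$. Suppose that $f_0$ is supported in a centered disk of radius less than one, is rich of order $s$, and satisfies (S), (G), and (U). There are $p,\Lambda,D$ such that, for every $\gamma>0$ and a suitable $A$, the class $\mathcal F$ contains $f_0$ and has the following property. For $\rho\equiv1$, all $\sigma,\eta>0$, and all large $n$,*

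$$\inf_{\tilde f}\ \sup_{f\in\mathcal F,\ \|f-f_0\|\le\eta}\mathbb E\,d(\tilde f,f)^2\gtrsim n^{-\frac{s}{2s+3}}(\log n)^{-2s}.$$

For any $\delta$, both theorems apply to one class. Take $D$ from Theorem 2.4, then $\gamma$ from Theorem 2.3, and then $A$ from Theorem 2.4.

## 3. Debiased moments and the first harmonic

Fix $0<\beta<1/(16s+24)$ with $8s\beta\le\delta$, and set

$$\gamma=\tfrac12(2D)^{-4/\beta^2},\qquad b=\lceil n^\beta\rceil,\qquad q=\lceil n^{\beta^2}\rceil,\qquad\alpha=bn^{-1/4}.$$

Let $K$ be the largest power of two not exceeding $n^{1/(4s+6)}b^{-4}$. We assume that $n$ is large and split the sample into three equal parts. "With high probability" means with failure probability $O(n^{-2})$, uniformly in $f$ and $\rho$.

### 3.1. Removing the noise bias

For a polynomial $\mathcal P$, let $\mathcal P^\sharp(y)=\mathbb E\,\mathcal P(y+i\sigma\xi)$, where $\xi$ is a standard Gaussian vector. Taylor's formula and the orthogonality of Hermite polynomials give

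$$\mathbb E\,\mathcal P^\sharp(a+\sigma\xi)=\mathcal P(a),\qquad\mathbb E|\mathcal P^\sharp(a+\sigma\xi)|^2=\sum_{r\ge0}\frac{\sigma^{2r}}{r!}\|\nabla^r\mathcal P(a)\|_F^2. \tag{3.1}$$

The sample mean of $\mathcal P^\sharp(Y_i)$ is thus unbiased for $\int\mathcal P(a(\theta))\rho\,d\theta$. We call it the *debiased mean*.

We use the matrix Rosenthal inequality, obtained from [7, Theorem A.1] by symmetrization and Hermitian dilation. For independent centered $N\times N$ matrices $X_i$ and $r\ge2$,

$$\Big(\mathbb E\Big\|\sum X_i\Big\|^r\Big)^{1/r}\le C_r\log(2N)\Big[v^{1/2}+\Big(\sum\mathbb E\|X_i\|^r\Big)^{1/r}\Big], \tag{3.2}$$

where $v=\max(\|\sum\mathbb EX_i^*X_i\|,\|\sum\mathbb EX_iX_i^*\|)$. Suppose that $N\le n$ and that $r$ is a sufficiently large constant. Markov's inequality then bounds $\|\sum X_i\|$ by $\sqrt b$ times the bracket, with high probability.

### 3.2. The first harmonic

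For a complex quantity $z$, write $z^{[j]}=z^j$ if $j\ge0$ and $z^{[j]}=\bar z^{|j|}$ if $j<0$. Consider the polynomial on $\mathbb R^p$ given by

$$\mathcal L_{Q,c}(x)=(|Q(x)|^2-1)^2+\sum_{k=1}^p\Big|x_k-\sum_{|j|\le k}c_{kj}Q(x)^{[j]}\Big|^2 .$$

Here $\deg Q\le p$, and the coefficients of $Q$ and the $c_{kj}$ are bounded by $\Lambda$. Minimize the debiased mean of $\mathcal L_{Q,c}$ over a grid of mesh $1/n$, using the first part of the sample. For the minimizer $\hat Q$, put $\zeta(\theta)=\hat Q(a_1(\theta),\dots,a_p(\theta))\in V_{p^2}$.

**Lemma 3.1.** *With high probability, after a rotation or reflection of $f$ and $\rho$, we have $\|\zeta-e_1\|_\infty\lesssim\alpha$.*

*Proof.* The criterion involves finitely many moments, each estimated within $bn^{-1/2}$. By (G), its population minimum is zero. All norms on trigonometric polynomials of bounded degree are equivalent, so

$$\big\||\zeta|^2-1\big\|_\infty+\max_{1\le k\le p}\Big\|a_k-\sum_{|j|\le k}\hat c_{kj}\zeta^{[j]}\Big\|_\infty\lesssim\alpha. \tag{3.3}$$

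Let $\lambda$ be the $L^2$ distance from $\zeta$ to $\{ze_{\pm1}:|z|=1\}$. We claim that $\lambda$ is at most a constant times the left side of (3.3). Otherwise there is a sequence of instances for which that side is $o(\lambda)$. By compactness we may assume that $\zeta$, $\hat c$, and $a_1,\dots,a_p$ converge. The limit satisfies (G).

The limit of $\zeta$ is a unimodular trigonometric polynomial, so it equals $ze_m$. Each limiting $a_k$ is a function of $e_m$. These functions separate points by (G), so $m=\pm1$ and $\lambda\to0$.

After applying elements of $O(2)$, write $\zeta=e_1(1+\lambda u)$ with $\|u\|=1$ and $\operatorname{Im}\int u=0$. Pass again to a convergent subsequence. The first term of (3.3) shows that $u\to iv$, where $v$ is real, nonzero, and of mean zero. Hence $\zeta^{[j]}=e_j(1+ij\lambda v)+o(\lambda)$.

Now divide the second term of (3.3) by $\lambda$ and project onto $V_k^\perp$. In the limit we obtain $va_k'\in V_k$. By (G), some $a_k$ has degree exactly $k$. For that $k$, the degree of $va_k'$ exceeds $k$, a contradiction. ∎

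From now on we condition on the first part of the sample and use the coordinates of Lemma 3.1. Until the end of section 6, norms, adjoints, and projectors for functions of $\theta$ refer to $\mathcal H=L^2(\rho)$. This changes norms by bounded factors, and $S$ remains unitary.

### 3.3. Gram matrices

Fix a power of two $T\le K$, and let $L_*=b^3T\le n^{1/6}$. Define $B:\mathbb C^N\to\mathcal H$, with $N\asymp L_*$, by

$$B\varphi=\sum_{|m|\le A}\ \sum_{-1\le k\le L_*}\varphi_{mk}\,\zeta^{[m]}a_k .$$

The entries of $G=B^*B$ and $G_\zeta=B^*\zeta B$ are means of known polynomials in the $a_k$. Let $\hat G,\hat G_\zeta$ be their debiased means over either remaining part of the sample. For every fixed matrix $W$,

$$\operatorname{Var}\operatorname{tr}(W\hat G)+\operatorname{Var}\operatorname{tr}(W\hat G_\zeta)\lesssim\|W\|_F^2/n. \tag{3.4}$$

To see this, note that each trace corresponds to a bounded number of terms. Each term is a polynomial of bounded degree and coefficients in $a_1,\dots,a_p$, multiplied by a quadratic form whose matrix is a block of $W$. Since $\sum a_k^2\lesssim1$, all its derivatives have norm $O(\|W\|_F)$. Thus (3.1) gives (3.4).

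By (3.4), we can apply (3.2) with $v\lesssim L_*/n$. The entries of a one-sample estimate have bounded moments of every order, so the last term in (3.2) is $O(L_*n^{1/r-1})$. With high probability, therefore,

$$\|\hat G-G\|,\ \|\hat G_\zeta-G_\zeta\|\le\nu/2,\qquad\nu=b\sqrt{L_*/n}. \tag{3.5}$$

## 4. Filtering in the hidden angle

Let $B_L$ consist of the columns of $B$ with $k\le qL/2$. Its range lies in $V_{qL}$.

**Lemma 4.1.** *Let $\kappa=CL_*^{s+1}$, with $C$ sufficiently large. If $qL\le L_*$, there is a linear map $\Psi_L$ on $V_L$ such that $\|\Psi_L\|\le\kappa$ and $\|B_L\Psi_Lh-h\|\le\|h\|/n$.*

*Proof.* Work first with the uniform measure. Replacing $e_m$ by $\zeta^{[m]}$ in (2.2), at any degree up to $L_*$, adds a relative error $O(\alpha L_*^{s+1})=o(1)$. So (2.2) remains true with $2\gamma$. If the degree $L'$ is at least $Ap^2$, the residual belongs to $V_{2DL'}$.

Start at degree $\max(L,Ap^2)$ and apply the representation repeatedly to the residual. After $i=\lceil2\log n/\log(1/(2\gamma))\rceil$ steps, the residual is at most $n^{-2}\|h\|$. The largest index used is $O((2D)^iL)=O(n^{\beta^2/2}L)$, which is below $qL/2$. The coefficient norms sum to $O(L^{s+1})\|h\|$, because $2\gamma(2D)^{s+1}\le1/2$.

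Finally, let $\Psi_Lh$ minimize $\kappa^{-2}\|\varphi\|^2+n^2\|B_L\varphi-h\|^2$. This choice is linear in $h$, and the minimum is at most $\|h\|^2$. ∎

Put $\varepsilon=\kappa^2\nu\ge1/n$. The choice of $K$ gives

$$\varepsilon\sqrt{L_*}\lesssim b^{-2}(T/K)^{2s+3},\qquad b^2\alpha T\le b^{-3}(T/K)^{s+1/2}. \tag{4.1}$$

We next construct a low-pass filter in $\theta$. Its error must be of order $\varepsilon$, and thresholding the eigenvalues of $\hat G$ would guarantee only $\sqrt\varepsilon$. The improvement comes from testing the residual against a larger set of columns.

**Proposition 4.2.** *Suppose that (3.5) holds and $q^3L\le L_*$. A convex program in $\hat G$ produces a matrix $0\preceq\Theta\preceq\kappa^2I$ such that $\Pi=B\Theta B^*$ satisfies*

$$0\preceq\Pi\preceq2I,\qquad\operatorname{range}\Pi\subset V_{q^2L},\qquad\|(I-\Pi)P_L\|\lesssim\varepsilon .$$

*Proof.* Replace $\hat G$ by its positive part, which is within $\nu$ of $G$. Let $B_{(1)},B_{(2)},B_{(3)}$ denote $B_L,B_{qL},B_{q^2L}$, and let $\hat G_{ij}$ be the corresponding blocks. Set $W_i=(\hat G_{ii}+\kappa^{-2}I)^{-1/2}$. Then $\|W_i\|\le\kappa$ and $\|B_{(i)}W_i\|^2\le1+\varepsilon$. By Lemma 4.1, every unit vector $h\in V_{q^{i-1}L}$ can be written as

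$$h=B_{(i)}W_ix+O(1/n),\qquad\|x\|\le2. \tag{4.2}$$

Choose $\Theta$, indexed by the columns of $B_{(2)}$, to minimize

$$\mathcal J(\Theta)=\|W_3(\hat G_{31}-\hat G_{32}\Theta\hat G_{21})W_1\|$$

subject to $0\preceq\Theta\preceq\kappa^2I$ and $\hat G_{22}^{1/2}\Theta\hat G_{22}^{1/2}\preceq\frac32I$. Accuracy $1/n$ suffices. Extend $\Theta$ by zeros.

Every feasible $\Theta$ satisfies $\|\Pi\|\le\frac32+\varepsilon\le2$. Each of the matrices $W_3\hat G_{31}W_1$, $W_3\hat G_{32}\Theta^{1/2}$, and $\Theta^{1/2}\hat G_{21}W_1$ is within $\varepsilon$ of its bounded population value. Hence

$$\mathcal J(\Theta)=\|W_3B_{(3)}^*(I-\Pi)B_{(1)}W_1\|+O(\varepsilon).$$

The choice $\Theta=\Psi_{qL}\Psi_{qL}^*$ is feasible and gives $\Pi=P_{qL}+O(1/n)$. Since the range of $B_{(1)}$ lies in $V_{qL}$, the minimum of $\mathcal J$ is $O(\varepsilon)$.

For the minimizer and $h\in V_L$, the residual $u=(I-\Pi)h$ lies in $V_{q^2L}$. Applying (4.2) to both $h$ and $u$ gives $\|u\|^2=\langle(I-\Pi)h,u\rangle\lesssim\varepsilon\|h\|\|u\|$. ∎

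## 5. Higher harmonics

**Proposition 5.1.** *One can compute vectors $\varphi_1,\dots,\varphi_T\in\mathbb C^N$ such that, with high probability, for all $c\in\mathbb C^T$,*

$$\Big\|\sum_jc_j\varphi_j\Big\|\lesssim\kappa\|c\|,\qquad\Big\|\sum_jc_j(B\varphi_j-e_j)\Big\|\lesssim b^{-2}(T/K)^{s+1/2}\|c\| .$$

The proof occupies this section. Let $\bar r$ be the least integer with $b^{\bar r}>T$, and put

$$t_r=b^r,\qquad\ell_r=(4q^2)^{\bar r-r}b^{\bar r}.$$

Since $\bar r\le1+1/(6\beta)$, the number of levels is bounded, and $2q^3\ell_0\le L_*$.

Using the second part of the sample, apply Proposition 4.2 with $L=2\ell_r$ for $0\le r<\bar r$. Denote the results by $\Theta_r,\Pi_r$, and set $E_r=B\Theta_r^{1/2}$. Note that the range of $\Pi_{r+1}$ lies in $V_{\ell_r/2}$. We condition on these filters. In this section, $\hat G$ and $\hat G_\zeta$ come from the third part of the sample.

### 5.1. A matrix for multiplication by the first harmonic

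Let $F=E_0(3I-E_0^*E_0)/2$. Then

$$I-FF^*=(I-\Pi_0)^2(4I-\Pi_0)/4,$$

so $F$ is a contraction. Identify $\mathbb C^N$ with a subspace $X$ of $\mathcal H\oplus\mathbb C^N$ through the isometry $x\mapsto(Fx,(I-F^*F)^{1/2}x)$. This identification is used only in the analysis. Extend operators on $X$ or on $\mathcal H$ by zero. Then $P_Xh=F^*h$ for $h\in\mathcal H$, and

$$\|(I-P_X)P_{2\ell_0}\|\lesssim\varepsilon,\qquad F^*SF=P_XSP_X. \tag{5.1}$$

Compute $\hat C=(3I-\Theta_0^{1/2}\hat G\Theta_0^{1/2})/2$ and

$$S_0=\hat C\Theta_0^{1/2}\hat G_\zeta\Theta_0^{1/2}\hat C,\qquad\hat E_r=\hat C\Theta_0^{1/2}\hat G\Theta_r^{1/2},\qquad x_0=\hat C\Theta_0^{1/2}\hat G\varphi_0 ,$$

where $\varphi_0$ selects the column $a_{-1}=1$. By Lemma 3.1, (3.5), and (5.1),

$$S_0=P_XSP_X+\Delta+O(\varepsilon^2+\alpha),\qquad x_0=e_0+O(\varepsilon),\qquad\hat E_r=E_r+O(\varepsilon)\quad(r\ge1). \tag{5.2}$$

Here $\Delta=O(\varepsilon)$ is the part that is linear in the sampling errors. It consists of three terms, each equal to $\hat G-G$ or $\hat G_\zeta-G_\zeta$ multiplied on both sides by nonrandom matrices of norm $O(\kappa)$.

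Put $Z=P_{2\ell_0}\Delta P_{2\ell_0}$. The first-order error of the $t$th power is

$$\Sigma_t=\sum_{j=0}^{t-1}S^{t-1-j}ZS^j .$$

**Lemma 5.2.** *For each $t\le b^{\bar r}$, with high probability $\|\Sigma_t\|\le\varepsilon\sqrt t$.*

*Proof.* The operator $\Sigma_t$ acts on $V_{3\ell_0}$ and is an average of independent centered operators. For $u,v$ in this space, $\langle\Sigma_tv,u\rangle=\operatorname{tr}(ZW)$, where the kernel of $W$ has modulus

$$|v(\theta)|\,|u(\theta')|\,\Big|\sum_{j=0}^{t-1}e^{ij(\theta-\theta')}\Big| .$$

By (3.4), the variance of this trace is $O(\kappa^4\|W\|_F^2/n)$. Sum over an orthonormal basis of vectors $u$. Such a basis satisfies $\sum_u|u(\theta')|^2\lesssim L_*$, and the last factor has mean square $t$. Therefore

$$\mathbb E\|\Sigma_tv\|^2\lesssim\kappa^4L_*t\|v\|^2/n .$$

The same holds for the adjoint. The last term in (3.2) is $O(t\kappa^2L_*n^{1/r-1})$, which is negligible because $t\le L_*\le n^{1/6}$. ∎

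### 5.2. Taking powers

The higher-order errors need separate control. We take only $b$ powers at a time and filter between stages. The following deterministic lemma handles one stage.

**Lemma 5.3.** *Let $X_i=S^{u_i}+\Xi_i$ for $1\le i\le m$, with integers $u_i\ge0$ and $u=\sum u_i\le L$. Suppose that $\|X_i\|\le1+\eta$, that $\|\Xi_iP_{2L}\|,\|P_{2L}\Xi_i\|\le\eta$, and that $m\eta\le1$. Then $\|(X_m\cdots X_1-S^u)P_L\|\lesssim m\eta$, and*

$$\Big\|P_L\Big(X_m\cdots X_1-S^u-\sum_iS^{u_{>i}}\Xi_iS^{u_{<i}}\Big)P_L\Big\|\lesssim(m\eta)^2,$$

*where $u_{>i}=\sum_{j>i}u_j$ and $u_{<i}=\sum_{j<i}u_j$.*

*Proof.* We have $X_m\cdots X_1-S^u=\sum_iX_m\cdots X_{i+1}\Xi_iS^{u_{<i}}$. All partial products have norm at most $e$, and $S^{u_{<i}}V_L\subset V_{2L}$. This proves the first bound. The same argument for adjoints gives $\|P_L(X_m\cdots X_{i+1}-S^{u_{>i}})\|\lesssim m\eta$. Substituting this in the sum proves the second. ∎

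For $1\le r<\bar r$, compute

$$M_r=2\hat E_r\hat E_r^*-(\hat E_r\hat E_r^*)^2,\qquad S_r=M_rS_{r-1}^bM_r. \tag{5.3}$$

Define

$$\eta_r=\varepsilon\sqrt{t_r}+\alpha t_r,\qquad\varrho_r=b\varepsilon^2t_r+\alpha t_r .$$

By (4.1), $b\eta_{\bar r}\lesssim b^{-2}(T/K)^{s+1/2}$. In particular, $\varrho_r\lesssim\eta_r$ and $b\varrho_r+(b\eta_r)^2\lesssim\varrho_{r+1}$.

We claim that, on the events of (3.5) and Lemma 5.2, the following bounds hold for $r<\bar r$, with $P=P_{\ell_r}$:

$$\|S_r\|\le1+O(\eta_r),\qquad\|(S_r-S^{t_r})P\|+\|P(S_r-S^{t_r})\|\lesssim\eta_r, \tag{5.4}$$

$$\|P(S_r-S^{t_r}-\Sigma_{t_r})P\|\lesssim\varrho_r. \tag{5.5}$$

For $r=0$ they follow from (5.1) and (5.2). Here $P(P_XSP_X-S)P=O(\varepsilon^2)$, because $I-P_X$ is a projector and (5.1) applies on both of its sides.

Assume the bounds at level $r$. We have the identity

$$\sum_{j=0}^{b-1}S^{(b-1-j)t_r}\Sigma_{t_r}S^{jt_r}=\Sigma_{t_{r+1}}.$$

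With $P'=P_{\ell_r/2}$, Lemma 5.3 and (5.5) therefore give

$$P'S_r^bP'=P'(S^{t_{r+1}}+\Sigma_{t_{r+1}})P'+O(\varrho_{r+1})=P'S^{t_{r+1}}P'+O(\eta_{r+1}).$$

By (5.2), $M_{r+1}=\Pi'+O(\varepsilon)$, where $\Pi'=2\Pi_{r+1}-\Pi_{r+1}^2$. This is a self-adjoint contraction with range in $V_{\ell_r/2}$, and it is within $O(\varepsilon)$ of the identity on $V_{2\ell_{r+1}}$. Hence

$$S_{r+1}=\Pi'S^{t_{r+1}}\Pi'+O(\eta_{r+1}),$$

which proves (5.4) at level $r+1$.

For (5.5), apply Lemma 5.3 with $L=\ell_{r+1}$ to all $b+2$ factors of $S_{r+1}$. The two outer factors have $u_i=0$ and $\Xi_i=-(I-\hat E_{r+1}\hat E_{r+1}^*)^2$. Their first-order terms are $O(\varepsilon^2)$. The first-order terms of the other factors sum to $\Sigma_{t_{r+1}}+O(b\varrho_r)$, and the remainder is $O((b\eta_r)^2)$. This completes the induction.

### 5.3. Completion of the proof

For $j=\sum_rd_rb^r<b^{\bar r}$, written in base $b$, compute

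$$x_j=S_{\bar r-1}^{d_{\bar r-1}}\cdots S_0^{d_0}x_0,\qquad\varphi_j=\Theta_0^{1/2}x_j\quad(j\ge1). \tag{5.6}$$

Let $\mathcal E_r$ be the norm of the map $c\mapsto\sum_{0\le j<t_r}c_j(x_j-e_j)$. For $i<t_r$ and $d<b$,

$$x_{dt_r+i}-e_{dt_r+i}=S_r^d(x_i-e_i)+(S_r^d-S^{dt_r})e_i .$$

Lemma 5.3 and the Cauchy–Schwarz inequality over $d$ give $\mathcal E_{r+1}\lesssim\sqrt b(\mathcal E_r+b\eta_r)$. Since $\mathcal E_0\lesssim\varepsilon$ and $\sqrt b\,\eta_r\le\eta_{r+1}$, we obtain $\mathcal E_{\bar r}\lesssim b\eta_{\bar r}$.

This bound and $\|\Theta_0^{1/2}\|\le\kappa$ prove the first assertion of Proposition 5.1. For the second, write

$$B\varphi_j-e_j=E_0P_X(x_j-e_j)+(E_0F^*-I)e_j .$$

The operator $E_0F^*-I=-(2I-\Pi_0)(I-\Pi_0)/2$ is $O(\varepsilon)$ on $V_T$. The total error is thus $O(b\eta_{\bar r})$, as required. ∎

## 6. Algorithm

The input consists of the Legendre coefficients of the noisy projections up to order $b^3K$.

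**Step 1: First harmonic.** Compute $\hat Q$ as in section 3.2.

**Step 2: Filters.** For $T=1,2,4,\dots,K$, compute the matrices $\Theta_r$ by Proposition 4.2.

**Step 3: Higher harmonics.** For each $T$, compute (5.3) and (5.6), and retain the $\varphi_j$ with $T/2<j\le T$. The columns of $B$ are closed under conjugation, so we also obtain $\varphi_{-j}$ with $B\varphi_{-j}=\overline{B\varphi_j}$. Let $\Phi$ have columns $\varphi_j$, $|j|\le K$, padded by zeros.

**Step 4: Regression.** Use $B$ and $\hat G$ for $T=K$. Let $I_0$ select the columns $a_0,\dots,a_{4K}$, and compute

$$\hat c=(\Phi^*\hat G\Phi)^{-1}\Phi^*\hat GI_0 .$$

**Step 5: Reconstruction.** Take the inverse Fourier transform of the function that equals $\sum_{j,k}\hat c_{jk}e_j(\theta)\hat\pi_k(\omega)$ at $\omega u_\theta$ for $0\le\omega\le K$ and vanishes elsewhere. Take its real part and project onto the $L^2$ ball of radius $\sqrt\Lambda$. If any step is undefined, return zero.

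Step 1 is a grid search in fixed dimension, Step 2 consists of semidefinite programs, and Steps 3 and 4 are matrix computations. The running time is polynomial in $n$.

*Proof of Theorem 2.3.* With probability $1-O(1/n)$, all the preceding bounds hold for all $T$. We work on this event, with $\kappa,\nu,\varepsilon$ denoting their values at $T=K$.

Let $H=B\Phi$, and let $H_0$ have columns $e_j$, $|j|\le K$. Proposition 5.1 gives $\|H-H_0\|\lesssim b^{-2}$ and $\|\Phi\|\lesssim\kappa$. Hence $\Phi^*\hat G\Phi=H_0^*H_0+o(1)$ has a bounded inverse.

Let $c_{jk}$ be the $j$th Fourier coefficient of $a_k$. By (S) and (2.1), the rows of $c$ with $T/2<|j|\le T$ have Frobenius norm $O(T^{-s-1/2})$. Likewise, $\|BI_0-H_0c\|_F\lesssim K^{-s-1/2}$. Summing over $T$ gives

$$\|(H-H_0)c\|_F\lesssim b^{-2}K^{-s-1/2}\log K,\qquad\|I_0\|_F+\|\Phi c\|_F\lesssim\kappa K^{-s-1/2}.$$

Now

$$(\Phi^*\hat G\Phi)(\hat c-c)=H^*(BI_0-Hc)+\Phi^*(\hat G-G)(I_0-\Phi c),$$

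so $\|\hat c-c\|_F\lesssim(1+\varepsilon)K^{-s-1/2}$.

By Lemma 2.1, the Legendre coefficients above $4K$ contribute an exponentially small amount on $|\omega|\le K$. Plancherel's theorem in polar coordinates and (S) yield

$$d(\tilde f,f)^2\lesssim K\big(\|\hat c-c\|_F^2+K^{-2s-1}\big)+K^{-2s}\lesssim K^{-2s}\lesssim n^{-\frac s{2s+3}+8s\beta}.$$

On the exceptional event the loss is bounded. ∎

## 7. Warping one band: the lower bound

We now prove Theorem 2.4. The measure on the circle is uniform, and $g,a_k$ belong to $f_0$. Let $D$ be the richness constant of $f_0$. The classes increase with $\gamma$, so we may assume $\gamma(2D)^{s+1}\le1/4$. Fix a corresponding $A$. In this section $K$ is a large integer, chosen at the end.

### 7.1. The alternatives

Let $f_0$ be supported in the disk of radius $r_0<1$, and define $y<1$ by $\sinh y=r_0\sinh1$. Inside the ellipse with semiaxes $\cosh y$ and $\sinh y$, we have $|\pi_k|\lesssim\sqrt{k+1}\,e^{ky}$. This ellipse contains the one with semiaxes $r_0\cosh1$ and $r_0\sinh1$.

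Truncating a Chebyshev expansion therefore approximates $\pi_k$ on $[-r_0,r_0]$ by a polynomial of degree less than $K$, with error $O(\sqrt{k+1}\,e^{ky-K})$. Choose $0<c_0<1$ with $(1+c_0)y<1$, and put $K'=\lfloor(1+c_0)K\rfloor$. Then

$$\|(I-P_{K-1})a_k\|\lesssim e^{-cK}\qquad(k\le K'). \tag{7.1}$$

Let $J=\{K,\dots,K'\}$. Let $\chi_+$ be a Fourier multiplier with values in $[0,1]$ that is supported in $J$, equals one on its middle half, and has Lipschitz constant $O(1/K)$. Put $\chi_-(j)=\chi_+(-j)$.

Divide $[0,\pi)$ into $\lfloor c_1K\rfloor$ equal arcs. For a sign vector $z$, let $v_z$ be the $\pi$-periodic step function with these signs. Define

$$U_z=\exp\big(\tfrac i2(\chi_+v_z\chi_+-\chi_-v_z\chi_-)\big).$$

This operator is unitary, preserves real functions, and commutes with translation by $\pi$. It is the identity on frequencies outside $\pm J$. Since $v_z$ commutes with $S$,

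$$\|[U_z,S]\|\lesssim K^{-1},\qquad\|[U_z,S]\|_F^2\lesssim K^{-1}. \tag{7.2}$$

The Varshamov–Gilbert bound [19] gives $e^{cK}$ sign vectors whose differences $v=v_z-v_{z'}$ satisfy $\|v\|^2\ge1/2$. Since $\|v-v(\cdot+y)\|^2\lesssim c_1K|y|$ for all $y$, a sufficiently small $c_1$ ensures $\|P_{\lfloor c_0K/4\rfloor}v\|^2\ge1/4$. Hence

$$\|\chi_+v\chi_+\|_F^2=\sum_d|\hat v(d)|^2\sum_j\chi_+(j)^2\chi_+(j+d)^2\gtrsim K .$$

For operators of norm at most $1/2$, the exponential series gives $\|e^X-e^{X'}\|_F\ge(2-\sqrt e)\|X-X'\|_F$. Thus

$$\|U_z-U_{z'}\|_F^2\gtrsim K\qquad(z\ne z'). \tag{7.3}$$

A small correction restores the Helgason–Ludwig conditions exactly. Let $\mu=\lceil s\rceil+1$. Among the functions $(1-t^2)_+^\mu P(t)$ with $\deg P<K'$, let $(\varpi_k)$ be the basis dual to $(\pi_k)_{k<K'}$. Polynomials of this degree satisfy $\|P\|_\infty\lesssim K\|P\|$ on $[-1,1]$, and hence $\int_{-1}^1(1-t^2)^\mu P^2\gtrsim K^{-2\mu}\|P\|^2$. Together with Markov's inequality for derivatives, this gives $\|\varpi_k\|_{H^\mu(\mathbb R)}\le K^{O(1)}$. Also $\varpi_k$ has the parity of $k$. Set

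$$g_z=U_zg-\sum_{0\le k<K'}\big((U_z-I)a_k\big)\varpi_k .$$

By (7.1), $g_z-U_zg$ is $O(e^{-cK})$ in $H^\mu(\mathbb R)$, uniformly in $\theta$.

The Legendre coefficients of $g_z$ below $K'$ are unchanged, and $g_z-g$ has angular frequencies only in $\pm J$. So the $k$th coefficient of $g_z$ belongs to $V_k$ for every $k$. Moreover, $g_z(\theta+\pi)(t)=g_z(\theta)(-t)$. The Helgason range and support theorems [12, Chapter I] state that a smooth sinogram with these properties, supported in $|t|\le r$, is the Radon transform of a function supported in the disk of radius $r$. Applying them after mollification shows that $g_z$ is the sinogram of some $f_z$ supported in the unit disk.

The operator $U_z$ preserves the norm of $\hat f_0$ on every centered circle. Hence $f_z\in L^2$ satisfies (S) after $\Lambda$ is doubled, and $\|f_z-f_0\|\to0$ uniformly in $z$. Condition (G) is unchanged.

### 7.2. Richness and separation

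Let $N^z$ be the seminorm in (R) for $f_z$. For $|m|\le A$, the function $[S^m,U_z]^*h$ is orthogonal to $V_{\lfloor K/2\rfloor}$ and has norm $O(K^{-1}\|P_{3K}h\|)$. Thus (U) gives, for all $M$,

$$|N^z_M(h)-N_M(U_z^*h)|\lesssim K^{-s-2}\|P_{3K}h\|. \tag{7.4}$$

For $L<K$ we have $P_LU_z^*=P_L$, so (R) holds for $f_z$ at such $L$ with $2\gamma$.

Now fix $L\ge3K$. Put $x(\ell)=\ell^{-s-1}\|P_\ell h\|$ and $x_*=\max_{3K\le\ell\le L}x(\ell)$. For $\ell$ in this range, apply (R) to $P_{2D\ell}U_z^*h$ and use (7.4):

$$x(\ell)\le AN^z_{DL}(h)+CK^{-1}x_*+\gamma(2D)^{s+1}x(2D\ell).$$

Since $x(2D\ell)\le\max(x_*,L^{-s-1}\|h\|)$, it follows that $x_*\le2AN^z_{DL}(h)+L^{-s-1}\|h\|$. Substituting this at $\ell=L$ gives, for large $K$,

$$\|P_Lh\|\le2AL^{s+1}N^z_{DL}(h)+2\gamma\|h\| .$$

For $K\le L<3K$, use the bound at $3K$. Thus all $f_z$ satisfy (R) with parameters $3D$, $2\gamma$, and $\lceil2\cdot3^{s+1}A\rceil$. These define the class in the theorem.

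Next let $\mathcal D=U_z-U_{z'}$. Apply (R) for $f_0$, with $L=2K$, to each $\mathcal D^*e_j\in V_{2K}$. Absorb the term containing $\gamma$, square, and sum over $j$. By (7.2), (7.3), and (U),

$$K\lesssim K^{2s+2}\sum_{|m|\le A,\,k}\|\mathcal DS^ma_k\|^2\lesssim K^{2s+2}\sum_k\|\mathcal Da_k\|^2+K^{-1}.$$

Hence the $f_z$ are separated by $cK^{-s-1/2}$ in the $O(2)$-invariant seminorm $|f|_J=(\sum_{j\in\pm J}\|g_j\|^2)^{1/2}$.

By (2.1), $|f_z|_J\lesssim K^{-s-1/2}$. The orbit of $f_z$ can therefore be covered by $O(K)$ balls whose radius is one eighth of this separation. So only $O(K)$ alternatives lie within one quarter of the separation from that orbit. A greedy selection leaves $e^{cK}$ alternatives with separated orbits. Applying (2.1) to their differences gives

$$d(f_z,f_{z'})^2\gtrsim K^{-2s}. \tag{7.5}$$

### 7.3. Comparing the distributions

Let $\mathbb P_z$ and $\mathbb P_0$ be the laws of one observation under $f_z$ and $f_0$. All these sinograms have the same mean over $\theta$, which we subtract. By Jensen's inequality, the density of $\mathbb P_0$ relative to pure noise is then bounded below. Expanding the densities in Hermite polynomials, as in [4], gives

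$$\chi^2(\mathbb P_z,\mathbb P_0)\lesssim\sum_{r\ge1}\frac{\|\Delta_r\|_F^2}{\sigma^{2r}r!},\qquad\Delta_r=\int\big(g_z^{\otimes r}-g^{\otimes r}\big)d\theta .$$

Since $\|\Delta_r\|_F\le C^r$, the terms with $r>\log K$ sum to less than any power of $1/K$. The same is true of the effect of replacing $g_z$ by $U_zg$.

For $r\le\log K$, let $L=\lfloor K/(2\log K)\rfloor$ and write $g=x+y$ with $x=P_Lg$. Then $U_zg=x+U_zy$. Let $\mathcal Y:\ell^2\to L^2(S^1)$ have the coordinates of $y$ as its columns. Applying (U) on dyadic bands, and using $s\ge1/2$ for the last bound, gives

$$\|\mathcal Y\|\lesssim L^{-s-1},\qquad\sup_\theta\big(\|y(\theta)\|+\|U_zy(\theta)\|\big)\lesssim L^{-s-1/2},\qquad\sup_\theta\|x'(\theta)\|\lesssim\log K .$$

Expand $\Delta_r$ into $2^r$ terms and classify them by the number of factors $y$.

*At most one factor.* These terms vanish. The frequencies of $(U_z-I)y$ have modulus at least $K$, whereas those of $x^{\otimes(r-1)}$ have modulus at most $K/2$.

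*Two factors.* For each coordinate $w$ of $x^{\otimes(r-2)}$, the term is $\mathcal Y^*(U_z^*wU_z-w)\mathcal Y$. Its Frobenius norm is at most $\|\mathcal Y\|^2\|[w,U_z]\|_F$. If $k_z$ is the kernel of $U_z-I$, then

$$\sum_w\|[w,U_z]\|_F^2=\iint\|x(\theta)^{\otimes(r-2)}-x(\theta')^{\otimes(r-2)}\|_F^2\,|k_z(\theta,\theta')|^2\le C^r(\log K)^2\|[S,U_z]\|_F^2 .$$

By (7.2), the squared norm of the term is at most $C^rL^{-4s-4}K^{-1}(\log K)^2$.

*Three or more factors.* We bound the two moments separately. For $i\ge3$,

$$\Big\|\int y^{\otimes i}\otimes x^{\otimes(r-i)}\Big\|_F^2\le C^r\sup_\theta\|y\|^2\iint\langle y(\theta),y(\theta')\rangle^2\le C^r\sup_\theta\|y\|^4\,\|\mathcal Y\|^2 .$$

This is at most $C^rL^{-6s-4}\le C^rL^{-4s-5}$, because $s\ge1/2$. The same bound holds for $U_zy$.

Summing over $r$, we conclude that

$$\chi^2(\mathbb P_z,\mathbb P_0)\lesssim K^{-4s-5}(\log K)^{4s+6}.$$

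Choose $K=\lceil Cn^{1/(4s+6)}\log n\rceil$ with $C$ large. The mutual information between a uniformly chosen alternative and the sample is at most $n\max_z\chi^2(\mathbb P_z,\mathbb P_0)$. This is a small fraction of the logarithm of the number of alternatives. Fano's inequality [19] and (7.5) give risk at least $cK^{-2s}$, which proves Theorem 2.4. ∎

## 8. Summary and discussion

For rich images with nondegenerate low-order moments, there is no signal-to-noise threshold for consistent reconstruction. A polynomial rate holds at every fixed noise level, although individual directions cannot be recovered. For $s\ge1/2$, hiding the directions halves the classical exponent. Hiding their density as well, within fixed upper and lower bounds, does not change the exponent further.

The lower bound identifies what is lost. A band of angular frequencies near $K$ can be shifted independently on about $K$ short arcs. The data detect these shifts only through weak correlations with the rest of the projection.

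The results have several limits. The two bounds differ by a factor $n^\delta$ and logarithms, and the lower bound is proved only for $s\ge1/2$. It is a minimax bound over a smoothness neighborhood, so it does not exclude faster rates for a known parametric family or on average over a prior. The algorithm uses the class parameters and assumes that there are no detector shifts. Its constants, including their dependence on $\sigma$, have not been optimized, and we have not tested it numerically.

## Appendix A. Proof of Proposition 2.2

Both parts use the same reduction. Suppose that, for a given $D$ and some $\gamma>0$, condition (R) fails for every $A$. Then there are sequences of unit vectors $h$ and integers $L$, indexed by $A\to\infty$, such that

$$\|P_Lh\|>\gamma,\qquad L^{s+1}N_{DL}(h)\le1/A .$$

The terms with $k=-1$ show that $h\to0$ weakly, so $L\to\infty$. For a fixed trigonometric polynomial $\psi$, the Legendre coefficients of $\int\psi\bar hg\,d\theta$ up to order $DL$ have norm $o(L^{-s-1})$. Lemma 2.1 then gives

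$$\Big\|\omega^{s+1}\int\psi\bar h\,\hat f(\omega u_\theta)\,d\theta\Big\|_{L^2[1,DL/4]}\to0. \tag{A.1}$$

The same holds with $h$ and $\bar h$ interchanged. To prove richness, it suffices to deduce $\|P_Lh\|\to0$ for a suitable fixed $D$.

**Part (a).** Condition (S) follows by integrating (2.4). For (U), by duality it suffices to show that

$$\varphi\mapsto\int\varphi(\omega)\hat f(\omega u_\theta)\,d\omega$$

maps $L^2$ boundedly into $H^{s+1}(S^1)$. The low frequencies and the remainder have this property, and negative $\omega$ is handled by conjugation.

For the main terms, we need $\Phi\mapsto\Phi\circ\tau_l$ to be bounded from $H^{s+1}(\mathbb R)$ to $H^{s+1}(S^1)$. For integer order $m\ge1$, the lower derivatives of $\Phi$ are bounded by Sobolev embedding. The top term satisfies

$$\int|\Phi^{(m)}(\tau_l)|^2|\tau_l'|^{2m}\lesssim\int|\Phi^{(m)}(\tau_l)|^2|\tau_l'|\lesssim\|\Phi^{(m)}\|^2$$

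by piecewise monotonicity. Interpolation gives order $s+1$.

We turn to richness. The remainder in (2.4) defines a Hilbert–Schmidt operator in (A.1), so its contribution tends to zero. Therefore

$$F(\omega)=\sum_l\int\psi\bar hw_le^{-i\omega\tau_l}d\theta$$

tends to zero in $L^2[1,DL/4]$. It is also uniformly bounded and tends to zero pointwise on $\mathbb R$.

Fix $\theta_0$, and take the index $l_0$ given by general position. Choose $\chi\in C_c^\infty(\mathbb R)$ supported away from all critical values. Take it equal to one near $\tau_{l_0}(\theta_0)$ and to zero near the other $\tau_l(\theta_0)$.

Inserting the factors $\chi(\tau_l)$ in $F$ convolves $F$ with a Schwartz function. The result tends to zero in $L^2[0,DL/8]$. Indeed, dominated convergence handles the part of $F$ on $\omega<1$, Young's inequality handles $[1,DL/4]$, and rapid decay handles the rest. By a change of variables and Plancherel's theorem, the result also has $L^2$ norm $O(\|\psi\|_\infty)$. The convergence therefore extends to every continuous $\psi$.

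On a small arc $I$ about $\theta_0$, only $\tau=\tau_{l_0}$ survives the cutoff, and neither $w_{l_0}$ nor $\tau'$ vanishes. Using conjugation as well, we obtain

$$\Big\|\int\psi\bar he^{-i\omega\tau}d\theta\Big\|_{L^2[-DL/8,\,DL/8]}\to0\qquad(\psi\in C_c^\infty(I)). \tag{A.2}$$

Let $v\in V_L$ be a unit vector, and let $\psi_1\in C_c^\infty(I)$ equal one on the support of $\psi$. On $I$ we can write $\psi_1v=\int\Phi(\omega)e^{-i\omega\tau}d\omega$, with $\|\Phi\|\lesssim1$. If $D\ge16/\min_I|\tau'|$, two integrations by parts for each harmonic of $v$ give $|\Phi(\omega)|\lesssim L^{1/2}\omega^{-2}$ for $|\omega|\ge DL/8$.

Together with (A.2), this shows that $\int\psi v\bar h\to0$ uniformly in $v$. A finite cover by such arcs fixes $D$, independently of $\gamma$. A partition of unity then gives $\|P_Lh\|\to0$.

**Part (b).** The moments of $f$ up to order three have a nondegenerate Gaussian distribution. So (2.3), and hence (G), holds almost surely.

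For dyadic $\Omega$, define $X_v\in L^2[\Omega,2\Omega]$ by $X_v(\omega)=\omega^{s+1}\int v\hat f(\omega u_\theta)d\theta$. The covariance of $\hat f$ is a constant multiple of

$$\int\hat\chi(\xi-\eta)\overline{\hat\chi(\xi'-\eta)}(1+|\eta|^2)^{-s-1}d\eta .$$

Hence, for $|\xi|,|\xi'|\in[\Omega,2\Omega]$,

$$(|\xi||\xi'|)^{s+1}\,\mathbb E\hat f(\xi)\overline{\hat f(\xi')}=\widehat{\chi^2}(\xi-\xi')+O\big(\Omega^{-1}(1+|\xi-\xi'|)^{-3}\big).$$

On the circle of radius $\omega$ this is a convolution kernel. Its $j$th Fourier coefficient is $\omega^{-1}(R_0(\chi^2)(j/\omega)+o(1))$, uniformly in $j$. Since $R_0(\chi^2)(0)>0$, there is a $c_2\in(0,1)$ such that, for large $\Omega$,

$$\|P_{\lfloor c_2\Omega\rfloor}v\|^2\lesssim\mathbb E\|X_v\|^2\lesssim\|v\|^2 .$$

Schur's test also gives $\mathbb E|\langle X_v,\varphi\rangle|^2\lesssim\Omega^{-1}\|v\|^2\|\varphi\|^2$. By Gaussian concentration, for unit $v$ the norm $\|X_v\|$ differs from its root mean square by more than $t$ with probability at most $Ce^{-c\Omega t^2}$.

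Fix $\lambda>0$ and a subspace of dimension at most $\lambda\Omega$. A net argument shows that, with probability $1-Ce^{-\lambda\Omega}$, all $v$ in that subspace satisfy

$$\big|\|X_v\|^2-\mathbb E\|X_v\|^2\big|\lesssim(\sqrt\lambda+\lambda)\|v\|^2. \tag{A.3}$$

The angular frequencies above $8\Omega$ contribute an exponentially small amount, by Lemma 2.1. Applying (A.3) to $V_{8\Omega}$ and using the Borel–Cantelli lemma, we find that almost surely $\|X\|\lesssim1$ and $\|X\|_F^2\lesssim\Omega$ for all large $\Omega$. The second bound gives (S). The first, together with Lemma 2.1, gives (U).

Let $I$ be an arc of length $\ell$ with rational endpoints. Since $\|P_{8\Omega}1_I\|_F^2\lesssim\ell\Omega$, the space $L^2(I)$ has a subspace of dimension $O(\sqrt\ell\,\Omega)$ on whose orthogonal complement $\|P_{8\Omega}v\|\le\ell^{1/4}\|v\|$. Apply (A.3) to this subspace. Almost surely, for each such $I$ and all large $\Omega$,

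$$\|P_{\lfloor c_2\Omega\rfloor}v\|^2\lesssim\|X_v\|^2+\ell^{1/4}\|v\|^2\qquad(v\in L^2(I)), \tag{A.4}$$

with a constant independent of $I$.

Return to the sequence in (A.1). Choose $\Omega$ with $2L\le c_2\Omega<4L$, and take $D\ge32/c_2$. Then $\|X_{\psi\bar h}\|\to0$ for trigonometric polynomials $\psi$. Since $\|X\|\lesssim1$, the same holds for continuous $\psi$.

Choose finitely many smooth real $\psi_i$, supported in arcs of length at most $\ell$, with $\sum\psi_i^2=1$. By (A.4), $\limsup\sum_i\|P_{2L}(\psi_ih)\|^2\lesssim\ell^{1/4}$. For unit $v\in V_L$, we have $\langle v,h\rangle=\sum_i\langle\psi_iv,\psi_ih\rangle$, and each $\psi_iv$ lies within $o(1)$ of $V_{2L}$, uniformly in $v$. Thus $\limsup\|P_Lh\|\lesssim\ell^{1/8}$. Letting $\ell\to0$ completes the proof. ∎
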